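# A Short Proof of Correctness for PC-style Local Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controlled direct effect (CDE) can be computed once the parents of the outcome are known, so it is often unnecessary to learn a whole causal graph. Loranchet and Assaad proposed **LocPC**, a local version of the PC algorithm, and their main theorem states that it recovers the local essential graph (LEG) of a target. We give a short proof based on one classical fact: two non-adjacent nodes cannot both survive each other's PC search. No inducing paths are needed, and the structure theorem for local Markov equivalence follows from the same argument. The theorem is false as printed, so we prove it with two amendments. Faithfulness must cover every node that the algorithm visits, and the "double-bar" marks on boundary edges are sound but may be incomplete. Four-node examples show that neither amendment can be dropped. We also correct the stopping rule for CDE identification and prove the resulting algorithm correct.

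## 1 Introduction

A controlled direct effect measures the response of an outcome to a treatment when the other parents of the outcome are held fixed [Pearl, 2000]. When the causal directed acyclic graph (DAG) is unknown, the PC algorithm [Spirtes et al., 2000] can be used to look for these parents. However, it runs conditional independence (CI) tests, and assumes faithfulness, throughout the graph.

Loranchet and Assaad [2025], cited below as [LA], confine the tests to the surroundings of a target. Their main result [LA, Theorem 4] asserts that **LocPC** returns the LEG under causal sufficiency and a local form of faithfulness. Its proof relies on a characterization of spurious edges by *descendant inducing paths*. A separate argument, with two further inductions and a nested case analysis, describes the DAGs that the local tests cannot distinguish [LA, Theorem 2].

We replace this development with one short lemma and one induction. The lemma says that adjacency is mutual survival, which makes **LocPC** a breadth-first search of the true skeleton. The argument does not depend on where the answers to the tests come from. Letting a second DAG supply them gives the equivalence theorem.

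We cannot prove the statement of [LA] verbatim, because it fails in two ways.

1. **Its hypothesis is too weak.** **LocPC** visits spurious neighbors in order to discard them, but [LA] assumes nothing about the searches made there. One distribution can then satisfy the hypothesis for two DAGs with different LEGs, so no algorithm can succeed (Appendix B.1). We extend the assumption to these nodes.
2. **The local tests do not determine all double bars** (Appendix B.2). We prove that all edges and arrows are recovered exactly and that every double bar drawn is correct. Two more hops recover the remaining double bars.

Section 2 reviews earlier work and Section 3 fixes notation. Sections 4, 5 and 6 treat local Markov equivalence, **LocPC** and CDE identification, and Section 7 concludes. Appendix A contains the proofs and Appendix B the counterexamples.

## 2 Related Work

Removing false neighbors by searching from both ends of an edge is the symmetry correction of Tsamardinos et al. [2006]; see also Aliferis et al. [2010]. Our Lemma 1 is their observation, reproved for the search used here. Schubert et al. [2025] show that several local algorithms are unsound because they look for separating sets on one side only.

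The closest earlier algorithm is PCD-by-PCD [Yin et al., 2008; Zhou et al., 2010], which finds "parents, children and some descendants" stepwise away from a target. Stopping once arrows enclose the undirected edges around the target is an idea from that line of work and from MB-by-MB [Wang et al., 2014]. Li et al. [2026] use a related rule in the presence of cycles and latent variables.

**LocPC**, the LEG, local Markov equivalence and local faithfulness are due to [LA]. Their proof also matches the empirical searches with the graphical ones, separates a spurious neighbor using its parents, and reads colliders from separating sets. Our contribution is to show that these classical steps suffice for both theorems, and to correct the statements. We know of no other proof of these results.

## 3 Preliminaries

Let $\mathcal G$ be a DAG on a set $\mathbb V$ of $n\ge2$ variables. We write $Pa(D)$, $De(D)$ and $Ne(D)$ for the parents, descendants and neighbors of $D$ in $\mathcal G$. Given a target $Y$, the $h$-hop neighborhood $\mathbb N_h$ consists of the nodes at distance at most $h$ from $Y$ in the skeleton, with $\mathbb N_{-1}=\emptyset$.

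A *triple* $(A,B,C)$ is a path with two edges. It is a *collider* if $A\to B\leftarrow C$, and *unshielded* if $A$ and $C$ are non-adjacent. UC stands for unshielded collider. Under **causal sufficiency**, every $d$-separation in $\mathcal G$ is a CI of the observed distribution $\mathcal P$.

We use three textbook facts [Pearl, 2000]. The first and third are immediate from the definition of a blocked path.

- **(F1)** No set $d$-separates two adjacent nodes.
- **(F2)** $Pa(D)$ $d$-separates $D$ from every node outside $\{D\}\cup Pa(D)\cup De(D)$.
- **(F3)** If $\mathbb S$ $d$-separates $A$ and $C$, then a triple $(A,B,C)$ is a collider if and only if $B\notin\mathbb S$.

The *essential graph* $\mathcal C$ has the skeleton of $\mathcal G$. Its arrows are those common to all DAGs with the same skeleton and UCs as $\mathcal G$. Meek's rules orient an edge $A-B$ as $A\to B$ in three situations:

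- **(M1)** $C\to A$ for some $C$ not adjacent to $B$;
- **(M2)** $A\to C\to B$ for some $C$;
- **(M3)** $A-C_1\to B$ and $A-C_2\to B$ for some distinct non-adjacent $C_1,C_2$.

*Meek's theorem* [Meek, 1995] states that orienting all UCs in the skeleton, then applying these rules in any order until none applies, yields $\mathcal C$.

## 4 Characterization of Local Markov Equivalence

A *query* $(D,W,\mathbb S)$ asks whether $\mathbb S$ separates $D$ from $W$. It may be answered by a CI test or by $d$-separation in some DAG.

**Definition 1 (Search at a node).** Start from $\mathbb C_0=\mathbb V\setminus\{D\}$. For $s=0,\dots,n-2$, the queries of level $s$ are the $(D,W,\mathbb S)$ with
$$W\in\mathbb C_s,\qquad \mathbb S\subseteq\mathbb C_s\setminus\{W\},\qquad |\mathbb S|=s.$$
Form $\mathbb C_{s+1}$ by removing each $W$ that receives a positive answer, and store the first set, in a fixed order, that removed it. The nodes of $\mathbb C_{n-1}$ *survive*.

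The recursion displayed in [LA] starts with sets of size one, whereas its algorithm and examples start with the empty set. We follow the latter throughout.

When $d$-separation in $\mathcal G$ supplies the answers, we speak of the *$\mathcal G$-search* at $D$. We denote its survivors by $\mathbb K(D)$ and its stored sets by $\mathbb S(D,W)$. The *spurious neighbors* of $D$ are $SNe(D)=\mathbb K(D)\setminus Ne(D)$.

**Lemma 1 (Adjacency is mutual survival).** *Every neighbor of $D$ lies in $\mathbb K(D)$, and every spurious neighbor of $D$ is a descendant of $D$. Consequently, $B$ and $D$ are adjacent if and only if $B\in\mathbb K(D)$ and $D\in\mathbb K(B)$.*

To discover $\mathbb N_h$, one therefore searches at the nodes of
$$\mathbb R_h=\{Y\}\cup\bigcup_{D\in\mathbb N_{h-1}}\mathbb K(D)=\mathbb N_h\cup\bigcup_{D\in\mathbb N_{h-1}}SNe(D).$$
These sets increase with $h$. A source of answers *matches $\mathcal G$ at hop $h$* if it agrees with $d$-separation in $\mathcal G$ on every query of the $\mathcal G$-searches at the nodes of $\mathbb R_h$.

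**Definition 2 (Local Markov equivalence class, LMEC).** $LMEC(Y,h,\mathcal G)$ is the set of DAGs on $\mathbb V$ whose $d$-separations match $\mathcal G$ at hop $h$.

This is the definition of [LA] with $\mathbb R_h$ in place of $\mathbb N_h$. For $D\in\mathbb N_h$, put $\mathbb W_D=\mathbb V\setminus(\mathbb N_h\cup\mathbb K(D))$.

**Theorem 1 (Structure shared within an LMEC).** *Every $\mathcal G'\in LMEC(Y,h,\mathcal G)$ shares with $\mathcal G$:*

1. *the neighborhood $\mathbb N_h$;*
2. *the skeleton on $\mathbb N_h$;*
3. *the set $Ne(D)\cup SNe(D)$, for each $D\in\mathbb N_h$;*
4. *the UCs within $\mathbb N_h$.*

*Moreover, if $D\in\mathbb N_h$ and $A\notin\mathbb S(D,W)$ for all $W\in\mathbb W_D$, then $\mathcal G'$ has no non-collider triple $(D,A,W)$ with $W\in\mathbb W_D$.*

The last assertion replaces item 5 of [LA, Theorem 2], which Appendix B.2 refutes.

**Definition 3 (Local essential graph, LEG).** The graph $\mathcal L^{Y,h}$ on $\mathbb V$ is built from $\mathcal G$ as follows.

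1. **Edges:** join each $D\in\mathbb N_h$ to the nodes of $Ne(D)\cup(SNe(D)\setminus\mathbb R_h)$.
2. **Arrows:** orient the UCs of $\mathcal G$ within $\mathbb N_h$, then apply Meek's rules within $\mathbb N_h$ until none applies.
3. **Double bars:** mark an edge between $D\in\mathbb N_h$ and $A\notin\mathbb N_h$ if $\mathcal G$ has no non-collider triple $(D,A,W)$ with $W\in\mathbb W_D$.

This is the construction in [LA, Theorem 3], against which their correctness proof checks the output. We have made explicit that edges to visited spurious neighbors are pruned, as in the example of their Appendix B.4.

[LA, Definition 4] also describes the arrows as those common to the whole class, but this is a different graph. For $Y\to X\leftarrow A$ and $h=1$, the class contains one DAG, yet both the construction and **LocPC** leave $Y-X$ undirected.

## 5 Local causal discovery

Write $\widehat{\mathbb K}(D)$ for the survivors of the search that the algorithm actually performs at $D$.

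**Algorithm LocPC$(Y,h)$.**

1. Set $\widehat{\mathbb N}_0=\{Y\}$ and search at $Y$.
2. In round $k=1,\dots,h$, search at every node of $\bigcup_{D\in\widehat{\mathbb N}_{k-1}}\widehat{\mathbb K}(D)$ not yet searched. Form $\widehat{\mathbb N}_k$ by adding to $\widehat{\mathbb N}_{k-1}$ each $B$ such that $B\in\widehat{\mathbb K}(D)$ and $D\in\widehat{\mathbb K}(B)$ for some $D\in\widehat{\mathbb N}_{k-1}$.
3. Join each $D\in\widehat{\mathbb N}_h$ to each $B\in\widehat{\mathbb K}(D)$, unless $B$ was searched and $D\notin\widehat{\mathbb K}(B)$.
4. Orient an unshielded triple $(A,B,C)$ within $\widehat{\mathbb N}_h$ as a collider if a set stored for $A$ and $C$ omits $B$. Then apply Meek's rules within $\widehat{\mathbb N}_h$ until none applies.
5. Put a double bar on an edge between $D\in\widehat{\mathbb N}_h$ and $A\notin\widehat{\mathbb N}_h$ if, for every $W\notin\widehat{\mathbb N}_h\cup\widehat{\mathbb K}(D)$, the set stored for $W$ at $D$ omits $A$. Return the resulting graph $\widehat{\mathcal L}$.

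This is **LocPC** as analyzed in the proofs of [LA]: each search starts from all other nodes, only confirmed neighbors are expanded, and double bars are read from stored sets. Their pseudocode differs slightly, as discussed at the end of Appendix A.2.

We say that **local faithfulness** holds at hop $h$ if, among the queries of the $\mathcal G$-searches at the nodes of $\mathbb R_h$, every CI of $\mathcal P$ is a $d$-separation of $\mathcal G$. Here too [LA] has $\mathbb N_h$ in place of $\mathbb R_h$. The two assumptions coincide unless a node of $\mathbb N_{h-1}$ has a spurious neighbor outside $\mathbb N_h$.

**Theorem 2 (Correctness of LocPC).** *Assume causal sufficiency, local faithfulness at hop $h$, and perfect CI tests. Then $\widehat{\mathbb N}_h=\mathbb N_h$, the graphs $\widehat{\mathcal L}$ and $\mathcal L^{Y,h}$ have the same edges and arrows, and every double bar of $\widehat{\mathcal L}$ is a double bar of $\mathcal L^{Y,h}$.*

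The missing double bars can be obtained with further tests.

**Corollary 1 (Exact recovery).** *If local faithfulness also holds at hop $h+2$, then the runs at hops $h$ and $h+2$ determine $\mathcal L^{Y,h}$ exactly.*

## 6 Local causal discovery for identifying CDE

We adopt the criterion of [LA, Section 3], attributed there to Flanagan: the CDE of $X$ on $Y$ is identifiable from $\mathcal C$ exactly when $\mathcal C$ has no undirected edge at $Y$.

The algorithm **LocPC-CDE** increases $h$ until it can decide this. Its stopping rule in [LA] allows each node of a set containing $Y$ to have one double-bar edge leaving that set. This allowance is unsound (Appendix B.3), so we remove it.

**Definition 4 (Stopping rule).** Let $\mathbb D$ be the set of nodes reachable from $Y$ along edges that are not arrows. Stop when $\mathbb D$ is contained in the $h$-hop neighborhood.

The amended **LocPC-CDE** runs **LocPC** for $h=0,1,\dots$ until the output meets this rule. If $\mathbb D=\{Y\}$, it reports identifiability and returns the parents of $Y$ in $\widehat{\mathcal L}$. Otherwise it reports non-identifiability.

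Let $h^*$ be the first hop at which $\mathcal L^{Y,h}$ meets the rule. It exists because, by Lemma 1, no edge of the LEG leaves the connected component of $Y$ in $\mathcal G$.

**Theorem 3 (Correctness of the amended LocPC-CDE).** *Assume causal sufficiency, local faithfulness at hop $h^*$, and perfect CI tests. Then the algorithm stops at hop $h^*$, and the edges at $Y$ and their orientations are the same in $\widehat{\mathcal L}$ and $\mathcal C$. In particular, it decides identifiability correctly and returns $Pa(Y)$ in the identifiable case.*

[LA] also stops, with a zero effect, if $X$ is a child or a non-neighbor of $Y$ in $\widehat{\mathcal L}$. This shortcut remains valid, since Theorem 2 then gives $X\notin Pa(Y)$.

## 7 Conclusion

The symmetry of adjacency is enough to prove that **LocPC** is correct and to describe local Markov equivalence, once the statements are amended as above. Like [LA], we assume causal sufficiency. Our stopping rule can need more hops than theirs, and we claim no optimality for it. We have not revisited their complexity bound.

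## A Proofs

### A.1 Proof of Lemma 1

By (F1), no neighbor of $D$ is ever removed, so $Pa(D)$ is available as a conditioning set at level $|Pa(D)|$. By (F2), only parents and descendants of $D$ remain after that level. (If $|Pa(D)|=n-1$, there is nothing to remove.) This proves the first assertion, and shows that adjacent nodes survive each other's search. If two non-adjacent nodes did so, each would be a descendant of the other, contradicting acyclicity. ∎

### A.2 Proofs of Theorems 1 and 2

**Proof of Theorem 2.** The hypotheses imply that the answers match $\mathcal G$ at hop $h$, and we use nothing else about them. The queries of each level depend only on earlier answers. Hence a search at $D\in\mathbb R_h$ reproduces the $\mathcal G$-search: $\widehat{\mathbb K}(D)=\mathbb K(D)$, and the stored sets are the $\mathbb S(D,W)$.

*Neighborhood.* We claim that after round $k\le h$, the searched set is $\mathbb R_k$ and $\widehat{\mathbb N}_k=\mathbb N_k$. Step 1 gives this for $k=0$. If it holds for $k-1$, then round $k$ enlarges the searched set to $\mathbb R_k\subseteq\mathbb R_h$, by the definition of $\mathbb R_k$. By Lemma 1, the nodes accepted in that round are exactly the neighbors of nodes of $\mathbb N_{k-1}$. Thus $\widehat{\mathbb N}_k=\mathbb N_k$.

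*Edges.* Let $D\in\mathbb N_h$ and $B\in\mathbb K(D)=Ne(D)\cup SNe(D)$. By Lemma 1, Step 3 omits the edge between them exactly when $B\in\mathbb R_h\cap SNe(D)$. This is item 1 of Definition 3.

*Arrows.* Since $\mathbb N_h\subseteq\mathbb R_h$, the skeleton found on $\mathbb N_h$ is that of $\mathcal G$. By (F3), Step 4 orients exactly the UCs of $\mathcal G$ within $\mathbb N_h$. It then applies the same rules as item 2.

*Double bars.* If $\mathcal G$ has a non-collider triple $(D,A,W)$ with $W\in\mathbb W_D$, then $A\in\mathbb S(D,W)$ by (F3), so Step 5 does not mark $D-A$. Every marked edge therefore satisfies item 3. ∎

**Proof of Theorem 1.** Run **LocPC** with answers given by $d$-separation in $\mathcal G'$. These answers match $\mathcal G$ by assumption, and they match $\mathcal G'$ trivially. The preceding proof therefore applies to this single run for both DAGs. The neighborhood, local skeleton, survivors and local UCs that it finds are those of $\mathcal G$ and also those of $\mathcal G'$, which gives items 1–4. Its stored sets $\mathbb S(D,W)$ separate in $\mathcal G'$, so (F3) gives the last assertion. ∎

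**Proof of Corollary 1.** The run at hop $h$ gives the edges, the arrows and the sets $\mathbb W_D$. Every triple $(D,A,W)$ of $\mathcal G$ with $D\in\mathbb N_h$ and $W\in\mathbb W_D$ is unshielded and lies within $\mathbb N_{h+2}$. The run at hop $h+2$ finds all these triples and decides which are colliders. This determines item 3 of Definition 3. ∎

**Remark.** The pseudocode in [LA, Appendix C] also shares deletions between searches and expands discarded candidates. This can change the tests performed, and with them the spurious boundary edges. If every test it performs is answered as in $\mathcal G$, then no true edge is deleted and $Pa(D)$ is still available at each searched node. The arguments above for the neighborhood, its skeleton and its arrows then carry over.

### A.3 Proof of Theorem 3

Local faithfulness at hop $h^*$ implies it at smaller hops, and the stopping rule ignores double bars. By Theorem 2, the algorithm stops at $h^*$ with the edges and arrows of $\mathcal L=\mathcal L^{Y,h^*}$.

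Put $\mathbb N=\mathbb N_{h^*}$. Edges leaving $\mathbb N$ are never arrows, so the stopping rule ensures that none touches $\mathbb D$. The edges touching $\mathbb D$ therefore lie within $\mathbb N$ and are the same in $\mathcal L$ and $\mathcal G$. It remains to compare orientations.

*Every arrow of $\mathcal L$ is an arrow of $\mathcal C$.* By Meek's theorem, $\mathcal L$ restricted to $\mathbb N$ is the essential graph of the induced DAG $\mathcal G[\mathbb N]$. Any DAG with the skeleton and UCs of $\mathcal G$ induces on $\mathbb N$ one with the skeleton and UCs of $\mathcal G[\mathbb N]$. It thus contains all arrows of $\mathcal L$.

*Every arrow of $\mathcal C$ touching $\mathbb D$ is an arrow of $\mathcal L$.* Build $\mathcal C$ as in Meek's theorem, and suppose that $A\to B$ is the first arrow for which the claim fails. This edge is undirected in $\mathcal L$, so both $A$ and $B$ belong to $\mathbb D$.

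The UC or rule that produces $A\to B$ involves only edges at $A$ or $B$. Its nodes therefore lie in $\mathbb N$, and any earlier arrows it uses belong to $\mathcal L$. A UC, (M1) or (M2) would then have oriented the edge in $\mathcal L$ as well. So the rule is (M3), with $C_1\to B\leftarrow C_2$ in $\mathcal L$, and $(C_1,A,C_2)$ is not a UC of $\mathcal G$.

Now $\mathcal L$ contains no arrow $A\to C_i$, since (M2) would orient $A-B$. It does not contain $C_1\to A$ either, since (M1) and the absence of that UC would force $A\to C_2$. Symmetrically, it does not contain $C_2\to A$. Both edges $A-C_i$ are thus undirected, and (M3) applies in $\mathcal L$, a contradiction.

Since $Y\in\mathbb D$, the theorem follows. ∎

## B About the amendments

### B.1 Faithfulness on the neighborhood alone is not enough

Let $Y,U,\varepsilon_1,\varepsilon_2$ be independent standard Gaussian variables, and set
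$$A=Y+U+\varepsilon_1,\qquad B=A-U+\varepsilon_2.$$
The DAG $\mathcal G$ of this model has edges $Y\to A\to B$, $U\to A$ and $U\to B$. The same variables satisfy
$$B=Y+(\varepsilon_1+\varepsilon_2),\qquad A=\tfrac12Y+\tfrac12B+U+\tfrac12(\varepsilon_1-\varepsilon_2).$$
The new noise terms are independent. Hence $\mathcal P$ also arises, under causal sufficiency, from the DAG $\mathcal G'$ with edges $Y\to B\to A$, $Y\to A$ and $U\to A$.

The variable $U$ is independent of $(Y,B)$. The partial covariances below are therefore unchanged if $U$ is added to the conditioning set:
$$\operatorname{Cov}(Y,A)=1,\quad \operatorname{Cov}(Y,A\mid B)=\tfrac13,\quad \operatorname{Cov}(A,B)=2,\quad \operatorname{Cov}(A,B\mid Y)=1.$$
We also have $\operatorname{Cov}(Y,B)=1$, $\operatorname{Cov}(Y,B\mid A)=\tfrac13$, and $\operatorname{Cov}(A,U\mid\mathbb S)=1$ for all $\mathbb S\subseteq\{Y,B\}$.

Thus the search at $A$ removes nothing, while the searches at $Y$ and $B$ remove only $U$, at level $0$. These are the answers of $\mathcal G$ at $Y$ and $A$, and those of $\mathcal G'$ at $Y$, $A$ and $B$.

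For $h=1$, the hypotheses of [LA, Theorem 4] hold for both DAGs. Their neighborhoods are $\{Y,A\}$ and $\{Y,A,B\}$, so no output is correct for both. Also, $\mathcal G'$ lies in the class of $\mathcal G$ as defined in [LA], contradicting item 1 of their Theorem 2.

### B.2 Local tests do not determine the double bars

Take $h=0$ and the DAG with edges $W\to C\to Y$, $A\to C$ and $A\to Y$. The only $d$-separation between $Y$ and another node is that of $Y$ and $W$ by $\{A,C\}$. Here $\mathbb W_Y=\{W\}$, so the LEG has a double bar on $Y-A$ and none on $Y-C$.

Exchanging $A$ and $C$ moves the double bar but preserves the answer to every query at $Y$. Even under full faithfulness, no rule based on these queries can recover both LEGs.

### B.3 The original stopping rule is unsound

Let $Pa(A)=\emptyset$, $Pa(C_1)=Pa(C_2)=\{A\}$, $Pa(X)=\{A,C_1,C_2\}$ and $Pa(Y)=\{X,C_1,C_2\}$, with a faithful distribution.

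At hop $1$, only $A$ lies outside the neighborhood. The LEG contains $C_i\to X$ and $C_i\to Y$ for $i=1,2$, and no rule within the neighborhood orients $X-Y$. The edge $X-A$ has a double bar because $\mathbb W_X=\emptyset$. So $\{X,Y\}$ meets the criterion of [LA, Definition 6], and their algorithm reports non-identifiability.

In $\mathcal C$, however, (M3) gives $A\to X$, and then (M1) gives $X\to Y$. Every edge at $Y$ is oriented, contradicting [LA, Theorems 5 and 6].

### B.4 A spurious neighbor without a descendant inducing path

[LA, Theorem 1] asserts that each spurious neighbor of $D$ is reached by a descendant inducing path. On such a path, every neighbor of $D$ must be both a collider and a descendant of $D$. Our proof does not use this assertion, and it can fail.

Take the edges $D\to L\to B$, $U\to L$, $U\to Q\leftarrow T$, $Q\to D$ and $T\to B$. By (F2), the search at $D$ has removed $U$ and $T$ by the end of level $1$. A set separating $D$ from $B$ must contain $L$ and one of $Q,T$, so the only such candidate tested is $\{L,Q\}$. It leaves the path $D\to L\leftarrow U\to Q\leftarrow T\to B$ open, so $B\in SNe(D)$.

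But $Q$ is a neighbor of $D$ that is not a descendant. The only path from $D$ to $B$ avoiding $Q$ is $D\to L\to B$, on which $L$ is not a collider.
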